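# Rank Inequalities for Independent Set Problems: The Integrality Gap up to an Additive Constant

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the linear relaxation of the weighted independent set problem given by all the rank inequalities. Carr, Lancia and Istrail proved that its integrality gap on graphs with $n$ vertices is at most $\ln n+1$. We determine the worst-case gap up to an additive constant: it is at least $\ln n-C$ for an absolute constant $C$, and less than $\ln n$ for $n\ge 900$. We also determine the order of the second term when the fractional solution is required to be uniform. The largest ratio of the fractional chromatic number to the Hall ratio on $n$ vertices is $\ln n-\Theta(\ln\ln n)$. For both quantities, the best published lower bound we know of is Steiner's $\Omega(\ln n/(\ln\ln n)^3)$.

## 1 Introduction

Branch-and-cut methods for the *Maximum Independent Set* problem (MIS) bound the optimum by a linear program. A natural measure of a family of cuts is therefore its *integrality gap*, the largest ratio between the resulting bound and the optimum. The *rank inequalities* state that no vertex set can carry more than its independence number. They include the clique and odd-hole inequalities, and they dominate every valid inequality with coefficients in $\{0,1\}$. Carr, Lancia and Istrail [2, Theorem 1] proved that they leave a gap of at most $\ln n+1$ for weighted MIS.

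Lower bounds on this gap come from work on the *Hall ratio*, which corresponds to giving all variables the same value. Blumenthal et al. [1] showed that the ratio of the fractional chromatic number to the Hall ratio is unbounded. Dvořák, Ossona de Mendez and Wu [5] showed this for graphs of Hall ratio at most 18, a constant which Davies, Hatzel and Yepremyan [3] lowered to $2+\varepsilon$. The authors of [5] asked how fast the ratio can grow with $n$. Steiner [9] obtained the lower bound $\Omega(\ln n/(\ln\ln n)^3)$, against a greedy upper bound of $O(\ln n)$.

In this paper we show that the worst-case integrality gap is $\ln n-O(1)$. We lower the additive constant of [2], and we prove that only this constant can be improved. For the problem of [5] we obtain $\ln n-\Theta(\ln\ln n)$. Thus uniform solutions fall short of the worst case by an unbounded amount. The constants in our lower bounds are large, and we do not optimize them.

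As in [1, 5, 9], our graphs have vertex weights on many scales, and each scale contributes to the gap. To lose only an additive constant, the losses must be summable over the scales. We arrange the scales along a tree and impose a knapsack-type constraint on each node and its children. We encode this constraint by edges using the method of Dudek and Rödl [4], who randomly color the lines of a triangle-free geometry. More distant generations interact through sparse random sets.

Section 2 states the results and proves the upper bounds. Sections 3 and 4 describe the construction. Sections 5 and 6 derive the two lower bounds from it.

## 2 The Rank Relaxation

Let $G=(V,E)$ be a graph with $n$ vertices. For $H\subseteq V$, let $\alpha(H)$ be the largest size of an independent subset of $H$, and write $x(H)=\sum_{v\in H}x_v$. We call $x(H)$ the *mass* of $H$. Given nonnegative weights $w$, the *rank relaxation* is

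$$\max\{\,w\cdot x \mid x\ge 0,\ \ x(H)\le\alpha(H)\ \ \forall H\subseteq V\,\}. \tag{1}$$

Let $\alpha_w$ be the largest weight of an independent set. We denote by $\mathrm{gap}(n)$ the supremum of the ratio of (1) to $\alpha_w$, over all graphs with $n$ vertices and all $w\neq0$. Let $\gamma=0.5772\ldots$ be Euler's constant.

**Theorem 1** *There is an absolute constant $C$ such that, for all $n\ge1$,*

$$\ln n-C\ \le\ \mathrm{gap}(n)\ \le\ \ln(n/2+55)+\gamma .$$

*In particular, $\mathrm{gap}(n)<\ln n$ for $n\ge900$.*

The *Hall ratio* is $\rho(G)=\max_{H\ne\emptyset}|H|/\alpha(H)$, and the *fractional chromatic number* is $\chi_f(G)=\max_{w\ne0} w(V)/\alpha_w$. The largest uniform solution of (1) is $x\equiv1/\rho(G)$. Hence the maximum $g(n)$ of $\chi_f(G)/\rho(G)$ over graphs with $n$ vertices is at most $\mathrm{gap}(n)$.

**Theorem 2** *There is an absolute constant $C$ such that, for all $n\ge3$,*

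$$\ln n-C\ln\ln n\ \le\ g(n)\ \le\ \ln n-\ln\ln n+2 .$$

### 2.1 The upper bounds

Both arguments refine the harmonic estimate for greedy covering (see Lovász [8]).

**Proof of the upper bound in Theorem 1** Assume $\alpha_w\le1$, and number the vertices so that $w_1\ge\dots\ge w_n$. Put $\alpha_i=\alpha(\{1,\dots,i\})$, $\alpha=\alpha_n$ and $w_{n+1}=0$. Call $i$ a *jump* if $\alpha_i>\alpha_{i-1}$. Let $i_j$ be the $j$th jump and $t_j$ its weight. The first $i_j$ vertices contain an independent set of size $j$, so $t_j\le1/j$. Every feasible $x$ satisfies

$$w\cdot x\le\sum_i(w_i-w_{i+1})\alpha_i=t_1+\dots+t_\alpha .$$

We show by induction on $n$ that the last sum is at most $\ln(n/2+55)+\gamma$. The case $n=0$ is trivial.

Let $d=n-\alpha$ and $q=\alpha_d$, and put $S_j=t_{q+1}+\dots+t_j$. There are $d$ vertices which are not jumps, so $i_j-j\le d$. For $j>q$, the $j$ vertices $i_j-j+1,\dots,i_j$ therefore include the jumps $i_{q+1},\dots,i_j$. They weigh no more than an independent set of size $j$ among the first $i_j$ vertices. Hence

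$$S_j+q\,t_j\le1 \qquad (q<j\le\alpha). \tag{2}$$

Also $t_1+\dots+t_q\le\ln(q+1)+\gamma$. If $q<20$, the whole sum is at most $\ln20+\gamma+1<\ln55+\gamma$, and we are done.

Suppose $q\ge20$. By (2), $1-S_j\ge\frac q{q+1}(1-S_{j-1})\ge e^{-1/q}(1-S_{j-1})$. With $y=\alpha/q\ge1$, we get

$$S_\alpha\le1-e^{1-y}\le\ln\Big(1+\frac y{2.1}\Big)\le\ln\Big(1+\frac{\alpha}{2(q+1)}\Big).$$

To check the middle inequality, note that $\ln(1+y/2.1)-1+e^{1-y}$ is smallest where $y-1=\ln(2.1+y)$. There $y>2.53$, and the value is $y-2-\ln2.1+1/(2.1+y)>0$.

Let $u=\min\{q+1,\ d/2+55\}$. The induction hypothesis for the first $d$ vertices gives $t_1+\dots+t_q\le\ln u+\gamma$. Adding $S_\alpha$, we obtain at most $\ln(u+\alpha/2)+\gamma\le\ln(n/2+55)+\gamma$. ◇

**Proof of the upper bound in Theorem 2** We may assume $\rho=\rho(G)>1$. Deleting a maximum independent set multiplies the number of vertices by at most $1-1/\rho\le e^{-1/(\rho-1/2)}$. After $\lceil(\rho-\frac12)\ln(n/\rho)\rceil$ deletions at most $\rho$ vertices remain, and we color these separately. Thus

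$$\frac{\chi_f(G)}{\rho}\le\ln n-\Big(\ln\rho+\frac{\ln n}{2\rho}\Big)+\frac{\ln\rho}{2\rho}+2 .$$

The expression in parentheses is at least $\ln\ln n-\ln2+1$. Since $\ln\rho/(2\rho)\le1/(2e)<1-\ln2$, the bound follows. ◇

## 3 Two Random Structures

We write $[N]=\{1,\dots,N\}$. The *density* of a subset is the fraction of the ambient set that it contains. We use Hoeffding's inequality [7]: a sum of at most $N$ independent $0/1$ variables exceeds its mean by $\lambda$ or more with probability at most $e^{-2\lambda^2/N}$. The same bound holds for the lower tail.

The first lemma is a version of the Dudek–Rödl construction [4]. In place of a generalized quadrangle, we use the deletion method of Erdős and Hajnal [6].

**Lemma 1** *Let $T\ge2$ be an integer and $0<\theta\le1/2$. There is a set $Z$ of $(T/\theta)^{O(1)}$ points, with a family of subsets called lines, each line having its own coloring of its points by $[T]$, such that:*

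*(a) Two points lie on at most one line, and any two or more pairwise collinear points lie on a common line.*

*(b) For any $A_1,\dots,A_T\subseteq Z$ of density at least $\theta$, some line has, for every $i$, a point of color $i$ in $A_i$.*

**Proof** Let $q=T\lceil\theta^{-1}\ln(2T)\rceil$, $N=6(16Tq^2)^3$, $M=16TN$ and $Z=[N]$. Take $M$ arrays, each with $T$ rows of length $q/T$, and fill them with independent uniform points.

Fix $A_1,\dots,A_T$ as in (b). Call an array *good* if its row $i$ meets $A_i$ for every $i$. Each array is good with probability at least $1/2$. Hence the probability that at most $M/4$ arrays are good is at most $e^{-2TN}$. There are at most $2^{TN}$ choices of the sets. With probability greater than $1/2$, every choice therefore has more than $M/4$ good arrays.

A *defect* is an array with a repeated entry, a pair of arrays sharing two points, or a triple of arrays whose three pairs share three distinct points, one for each pair. The expected number of defects is at most $\sum_{j=1}^3(Mq^2/N)^j\le N/2$. So with probability at least $1/2$ there are at most $N$ defects.

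Fix an outcome with both properties, and delete one array from each defect. The remaining arrays, colored by rows, are the lines. Since $N<M/4$, (b) holds. Two points lie on at most one line. A point collinear with two points of a line must belong to that line, since otherwise there would be a defect. This proves (a). ◇

**Lemma 2** *Let $\Gamma$ consist of $m$ disjoint groups of size $m'$, and let $p\in[0,1]$. Let $k,R$ be positive integers, and put $Q=mm'$ and $P=mk$. Suppose $R\ge2QP^2$ and $m'\ge k^3\ln(4R)$. Then there are $B_1,\dots,B_R\subseteq\Gamma$ such that:*

*(a) For every union $U$ of groups and every $J\subseteq[R]$ with $|J|\le P$,*

$$\Big|U\setminus\bigcup_{y\in J}B_y\Big|\le e^{-p|J|}|U|+Q/k .$$

*(b) For every $S\subseteq\Gamma$ and integer $d\ge1$, the fraction of indices $y$ with $|B_y\cap S|\ge d$ is at most $(p|S|)^d/d!+1/P$.*

**Proof** Put each element in each $B_y$ independently with probability $p$. In both statements, the first term of the bound is at least the expectation.

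In (a) there are at most $2^m(R+1)^P\le(4R)^P$ pairs $(U,J)$. Each fails with probability at most $e^{-2Q/k^2}\le(4R)^{-2P}$. In (b) we may assume $d\le Q$. There are then at most $4^Q$ pairs $(S,d)$, and each fails with probability at most $e^{-2R/P^2}\le e^{-4Q}$. The total failure probability is less than 1. ◇

## 4 The Graphs

The parameters are an integer $h\ge2$, positive integers $m_1,\dots,m_h$ and $k_1,\dots,k_h$, thresholds $\theta_2,\dots,\theta_h\in(0,1)$, and a function $F$ with $4\le F(a)\le a$ for $a\ge\min_r k_r$. For $2\le r\le h$, put

$$P_r=m_rk_{r-1},\qquad Q_r=m_rm_{r-1},\qquad R_r=\lceil2Q_rP_r^2/\theta_r\rceil .$$

We require

$$m_{r-1}\ge k_{r-1}^3\ln(4R_r). \tag{3}$$

Take a rooted tree with its root at height $h$ and its leaves at height 0, in which each node of height $r\ge1$ has $m_r$ children. It has $N_r=m_{r+1}\cdots m_h$ nodes of height $r$. We reserve the word *node* for the tree and *vertex* for the graph. The subtree of a node includes that node.

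For $2\le r\le h$, the *levels* at height $r$ are

$$L_r=\{a\in\mathbf N : a>k_r,\ \ a(1+4/F(a))\le P_r\}.$$

For $a\in L_r$ and $i\ge0$, define

$$\mathrm{cap}_r(a,i)=a\Big(1-\big(1+4/F(a)\big)\frac i{m_r}\Big)\ \ge\ a-ik_{r-1}. \tag{4}$$

Let $Z_r$ be given by Lemma 1, with color set $[m_r+1]\times[\max\{P_r,P_{r-1}\}]$ and threshold $\min\{\theta_r,\theta_{r-1}\}/4$. By convention $P_1=P_2$, $\theta_1=\theta_2$ and $Z_{h+1}=Z_h$.

A node $u$ of height $r\ge2$ *owns*, for each $a\in L_r$, a set $V(u,a)$ of vertices which is a copy of $[R_r]\times Z_r\times Z_{r+1}$. Nodes of height 0 and 1 own nothing. The coordinate $y$ of a vertex $(y,z,z')$ is its *label*.

For each such $u$ and $a$, apply Lemma 2 to the grandchildren of $u$, grouped by their parents, with $k=k_{r-1}$, $R=R_r$ and $p=F(a)/a$. A vertex of $V(u,a)$ with label $y$ *blocks* the grandchildren in $B_y$.

The *window* of $u$ consists of the vertices owned by $u$ or by its children. Each of these has a *point* of $Z_r$ in this window. The point is $z$ if the owner is $u$, and $z'$ if the owner is a child.

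Two distinct vertices are adjacent exactly when at least one of the following holds.

- **(E1)** They have the same owner, and either their levels differ or their labels agree.
- **(E2)** One of them blocks a node whose subtree contains the owner of the other.
- **(E3)** They lie in a common window, in which their points are equal or not collinear.
- **(E4)** They lie in the window of a node $u$ of height $r$, their points are distinct and lie on a line that colors them $(i,j)$ and $(i',j')$, and one of these conditions holds:
  - both belong to $V(u,a)$, and $j=j'$ or $\max\{j,j'\}>a$;
  - they are owned by different children of $u$, and $i=i'$;
  - the first belongs to $V(u,a)$, the second is owned by a child, and $j>\mathrm{cap}_r(a,i')$.

### 4.1 The weight of an independent set

Let $\Pi_0=\Pi_1=1$ and $\Pi_r=\Pi_{r-1}(1+1/k_{r-1})$ for $r\ge2$. If $u$ has height $r$, we give each vertex $v\in V(u,a)$ the weight

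$$w_v=\frac{\Pi_{r-1}}{\Pi_h}\cdot\frac{1-e^{-F(a)/2}}{aN_r}. \tag{5}$$

**Lemma 3** *Every independent set has weight at most 1.*

**Proof** Let $I$ be independent. We show by induction that its weight in the subtree of a node $u$ of height $r$ is at most $\Pi_r/(N_r\Pi_h)$. This is clear for $r\le1$.

For $r\ge2$, measure weight in units of $\Pi_{r-1}/(N_r\Pi_h)$. The subtree of a child then contributes at most $1/m_r$, and that of a grandchild at most $1/Q_r$. We must bound the total by $1+1/k_{r-1}$. This is immediate if $u$ owns no vertex of $I$.

Suppose $u$ owns $b\ge1$ vertices of $I$. By (E1) they have a common level $a$ and distinct labels. Let $i$ be the number of children that own a vertex of $I$. We claim that $b\le\mathrm{cap}_r(a,i)$.

This is clear if $I$ has just one vertex in the window. Otherwise, (E3) and Lemma 1(a) place all the points on one line. By (E4), some vertex owned by $u$ has second color coordinate at least $b$. If $i=0$, the first condition of (E4) gives $b\le a$. If $i\ge1$, some vertex owned by a child has first color coordinate at least $i$, and the third condition gives the claim.

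Write $F=F(a)$, $\kappa=4/F\le1$, $\beta=b/a$ and $\nu=1-i/m_r$. The claim gives $\beta\le1$ and

$$\nu\ge\beta+\frac{\kappa(1-\beta)}{1+\kappa}.$$

Below the $m_r-i$ children that own no vertex of $I$, only unblocked grandchildren contribute. By Lemma 2(a), the total weight is at most

$$(1-e^{-F/2})\beta+(1-\nu)+\nu e^{-F\beta}+1/k_{r-1}.$$

It remains to show that $\nu(1-e^{-F\beta})\ge(1-e^{-F/2})\beta$. For $\beta\ge1/2$ this follows from $\nu\ge\beta$. For $\beta<1/2$ we have $\nu\ge\beta+1/F$, and it follows from $1-e^{-F\beta}\ge\beta/(\beta+1/F)$. ◇

### 4.2 Finding large independent sets

Fix a vertex set $H$. A *plan* declares some nodes *active*. It gives each active node $u$ a level $a_u$, a positive integer $b_u$ and a nonempty set $A_u\subseteq H\cap V(u,a_u)$. Writing $i_u$ for the number of active children of $u$, we require the following.

- **(P1)** Each active node $u$, of height $r$, is of one of two types. It is *regular* if $A_u$ has density at least $\theta_r$ in $V(u,a_u)$ and $b_u\le a_u-i_uk_{r-1}$. It is *single* if $b_u=|A_u|=1$ and its parent, siblings and children are inactive.
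- **(P2)** No vertex of any $A_u$ blocks a node whose subtree contains an active node.

Deactivating nodes preserves both conditions.

**Lemma 4** *Every plan satisfies $\sum_ub_u\le\alpha(H)$.*

**Proof** We choose $b_u$ vertices from each $A_u$. A single node has only one choice. For regular nodes we use the following averaging fact. If a subset of a product has density at least $\theta$, then the first coordinates whose fibers have density at least $\theta/2$ themselves have density at least $\theta/2$.

Let $u$ be regular, of height $r$. Since $b_u\le P_r\le\theta_rR_r/2$, we can choose $b_u$ distinct labels whose fibers in $A_u$ have density at least $\theta_r/2$. For each chosen label, call $z$ *admissible* if the values $z'$ completing it to a vertex of $A_u$ have density at least $\theta_r/4$. The admissible values of $z$ have density at least $\theta_r/4$. Once $z$ is fixed, we call those completing values of $z'$ admissible.

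We fix the points window by window, in order of increasing height. A window containing the vertex of a single node contains no other chosen vertex, so it needs no attention.

In any other window, say of a node $u$ of height $r$, number the active children $1,\dots,i_u$. Request the color $(i,j)$ for the $j$th vertex of the $i$th active child. If $u$ is active, request $(m_r+1,j)$ for its $j$th vertex. These colors are distinct. The coordinates $z$ of the children's vertices are already fixed, so each request has a set of admissible points of density at least $\min\{\theta_r,\theta_{r-1}\}/4$. Lemma 1(b) gives one line that meets all requests with admissible points. The unused coordinates $z'$ at the root receive any admissible values.

The chosen vertices span no edge of type (E1), since each owner uses one level and distinct labels. Condition (P2) excludes (E2), and the common lines exclude (E3). The requested colors, together with (P1) and (4), exclude (E4). ◇

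In the next two sections, for $u$ of height $r$, we call $H\cap V(u,a)$ *dust* if its density is less than $\theta_r$. We write $\bar a_u$ for the largest level at $u$ at which this intersection is not dust, with $\bar a_u=0$ if there is none.

## 5 On the Strength of the Rank Relaxation

Let $t_0$ be a sufficiently large absolute constant, and write $t=t_0+r$. We choose

$$m_r=\lceil e^{t^5}\rceil,\quad k_r=\lceil e^{t^4}\rceil\quad(1\le r<h),\qquad \theta_r=e^{-t^{11/2}}\quad(2\le r\le h),\qquad F(a)=\sqrt{\ln a}.$$

At the root we take $k_h=k_1$, and allow $m_h$ to be any integer between 1 and $\lceil e^{(t_0+h)^5}\rceil$. Every level exceeds $k_1$, so any fixed inequality that holds for large $a$ may be assumed at all levels. Put $\varphi_r=1/F(k_r)$.

We have $\ln P_r\le2t^5$ and $\ln R_r=O(t^{11/2})$. For large $t_0$, condition (3) and the following bounds therefore hold for every choice of $h$ and $m_h$:

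$$\sum_{r=2}^h\varphi_r\le\frac16,\qquad m_rP_{r-1}\theta_{r-1}\le\frac{\varphi_r}4\quad(3\le r\le h),\qquad P_h\theta_h\le\frac18, \tag{6}$$

$$\theta_r\le\exp(-200\ln a\,\ln\ln a)\qquad(a\in L_r). \tag{7}$$

Define $s(0)=0$ and $s(b)=b/(2+\ln b)^2$ for $b\ge1$. On $[1,\infty)$ we have $0\le s'(b)\le(2+\ln b)^{-2}$ and $1/4\le s(b)\le b/4$. The function $s$ is subadditive, since $s(b)/b$ decreases. Let

$$X_r(a)=\max\{0,\ a-3s(a)-k_r\}.$$

Our solution $x$ spreads the mass $X_r(a)-X_r(a-1)\in[0,1]$ uniformly over $V(u,a)$, for every $u$ of height $r$ and every $a\in L_r$.

**Lemma 5** *The vector $x$ satisfies all the rank inequalities.*

**Proof** We may assume that $H$ is nonempty and that $x$ is positive on $H$. Then $X_r(a)=a-3s(a)-k_r$ at every level that $H$ meets. The dust at a node of height $r$ has mass at most $P_r\theta_r$.

Let $\mu(u)$ be the mass of $H$ in the subtree of $u$, leaving out the dust owned by $u$ itself. Let $\sigma_r=1-3\sum_{j=2}^r\varphi_j\in[1/2,1]$. By induction on the height $r$ of $u$, we construct a plan within the subtree of $u$, in which $u$ is not single, such that

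$$\sum_{v\text{ active}}\big(b_v-\sigma_rs(b_v)\big)\ \ge\ \mu(u)+\begin{cases}k_r&\text{if $u$ is active,}\\0&\text{otherwise.}\end{cases} \tag{8}$$

For $r\le1$ we take the empty plan. For $r\ge2$ we start with the union of the children's plans. This is a plan, because no child is single. For this plan, let $W=\sum b_v$ and $\Psi=\sum s(b_v)$, and let $i$ be the number of active children. Let $Y$ be the mass of $H$ owned by proper descendants of $u$. By induction and (6),

$$Y\le W-\sigma_{r-1}\Psi-ik_{r-1}+\varphi_r/4. \tag{9}$$

Write $\bar a=\bar a_u$. Let $a$ be the largest level for which $H\cap V(u,a)$ has density at least $a^{-1/2}$, with $a=0$ if there is none. Summing over the levels of $u$ gives

$$\mu(u)-Y\le\min\{X_r(\bar a),\ X_r(a)+2\sqrt{\bar a}\}. \tag{10}$$

*Case 1: $\bar a>0$ and $W\le s(\bar a)$.* Discard the children's plans. Make $u$ regular, with $a_u=b_u=\bar a$ and $A_u=H\cap V(u,\bar a)$. Then (8) holds, because

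$$\mu(u)+k_r\le\bar a-3s(\bar a)+W+1/4\le\bar a-s(\bar a).$$

*Case 2: $\bar a=W=0$.* By induction $\mu$ vanishes at every child. Hence $\mu(u)$ is the mass of the children's dust, which is at most $1/4$. If it is zero, keep the empty plan. Otherwise some child owns a vertex of $H$, and we make one such child single. The left side of (8) is then at least $3/4$.

Outside these cases we have $W>s(\bar a)$, and so $\Psi\ge s(W)\ge1/4$. If $\bar a>0$, then also

$$\Psi\ge s(s(\bar a))\ge2F(\bar a)\sqrt{\bar a}\ge2\sqrt{\bar a}/\varphi_r .$$

Thus both $\varphi_r/4$ and $2\sqrt{\bar a}$ are at most $\varphi_r\Psi$. From (9) and (10) we obtain

$$\mu(u)\le W-\sigma_r\Psi+\Delta,\qquad\text{where }\Delta=X_r(a)-ik_{r-1}-\varphi_r\Psi. \tag{11}$$

*Case 3: $\Delta\le0$.* Keep the children's plans and leave $u$ inactive. Then (8) follows from (11).

*Case 4: $\Delta>0$.* Here $a>ik_{r-1}$ and $\Psi<a/\varphi_r\le aF(a)$. We will give up a small part of the plan in order to activate $u$.

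Since $s(W)\le\Psi<s(a\ln^3a)$, we have $W\le a\ln^3a$. Let $S$ be the set of grandchildren of $u$ whose subtrees contain an active node. Then $|S|\le4\Psi$, so $p=F(a)/a$ satisfies $p|S|\le4\ln a$. For a set $D$ of grandchildren, let $W(D)$ be the sum of $b_v$ over the active nodes in their subtrees.

Put $d=\lceil30\ln a\rceil$. Call a label $y$ of $V(u,a)$ *cheap* if $|B_y\cap S|<d$ and $W(B_y)\le s(a)$. By Lemma 2(b), the first condition fails for a fraction at most $(4e/30)^d+1/P_r\le2/a$ of the labels. The same lemma shows that each grandchild is blocked by a fraction at most $p+1/P_r\le2p$ of the labels. So the average of $W(B_y)$ is at most $2F(a)\ln^3a$. By Markov's inequality, the fraction of labels that are not cheap is at most

$$\frac2a+\frac{2F(a)\ln^3a}{s(a)}\le\frac1{2\sqrt a}.$$

Hence the vertices of $H\cap V(u,a)$ with cheap labels have density at least $1/(2\sqrt a)$ in $V(u,a)$.

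Choose $D\subseteq S$ by including each element independently with probability $\varepsilon=(\ln a)^{-6}$. The expectation of $W(D)$ is at most $a/\ln^3a\le s(a)/2$. For a cheap label $y$, the events

$$B_y\cap S\subseteq D\qquad\text{and}\qquad W(D\setminus B_y)\le s(a)$$

are independent, and have probabilities at least $\varepsilon^d$ and $1/2$. Let $A_u$ consist of the vertices of $H\cap V(u,a)$ whose labels are cheap and satisfy both events. For some choice of $D$, the density of $A_u$ is at least $\varepsilon^d/(4\sqrt a)$, which is at least $\theta_r$ by (7). Since $A_u$ is nonempty, $W(D)\le2s(a)$.

Deactivate all nodes in the subtrees of the members of $D$. Make $u$ regular, with this set $A_u$, with $a_u=a$ and with $b_u=a-ik_{r-1}$. Conditions (P1) and (P2) hold. The left side of (8) is at least

$$W-\sigma_r\Psi-2s(a)+a-ik_{r-1}-s(a)=W-\sigma_r\Psi+X_r(a)-ik_{r-1}+k_r .$$

By (11) this is at least $\mu(u)+k_r$, which completes the induction.

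Now let $u$ be the root. By (6), $x(H)\le\mu(u)+1/8$. If the plan is nonempty, (8) and Lemma 4 give $\mu(u)+1/8\le\sum b_v\le\alpha(H)$. If it is empty, then $\mu(u)=0$ and $x(H)\le1/8<\alpha(H)$. ◇

**Proof of the lower bound in Theorem 1** By Lemmas 3 and 5, the gap of our graph is at least $w\cdot x$. By (5),

$$w\cdot x=\sum_{r=2}^h\frac{\Pi_{r-1}}{\Pi_h}\Lambda_r,\qquad \Lambda_r=\sum_{a\in L_r}\big(1-e^{-F(a)/2}\big)\frac{X_r(a)-X_r(a-1)}a .$$

Every integer $a$ with $(1+\varphi_r)k_r\le a\le P_r/(1+4\varphi_r)$ belongs to $L_r$ and satisfies $X_r(a-1)>0$. Its term in $\Lambda_r$ is therefore $(1-O(1/\ln^2a))/a$. Since $\sum_{a>k}1/(a\ln^2a)=O(1/\ln k)$, we get

$$\Lambda_r\ge\ln(P_r/k_r)-O(\varphi_r).$$

This also holds if there is no such integer, because then $\ln(P_r/k_r)\le O(\varphi_r)$.

Moreover $\Lambda_r\le\ln P_r$, and $1-\Pi_{r-1}/\Pi_h\le\sum_{j=r-1}^{h-1}1/k_j\le2/k_{r-1}$. The sums of $\varphi_r$ and of $(\ln P_r)/k_{r-1}$ are bounded independently of $h$ and $m_h$. As $k_h=k_1$, it follows that

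$$w\cdot x\ge\sum_{r=2}^h\ln\frac{m_rk_{r-1}}{k_r}-O(1)=\ln N_1-O(1).$$

We now count the vertices, with $t_0$ fixed. A node of height $r$ owns at most $P_rR_r|Z_r||Z_{r+1}|=\exp(O(t^{11/2}))$ vertices. On the other hand,

$$N_r\le\frac{N_1}{m_2\cdots m_{r-1}}=N_1\exp\big(-t^6/6+O(t^5)\big).$$

The resulting series converges. So the graph has at most $C_0N_1$ vertices, for a constant $C_0$ independent of $h$ and $m_h$.

Given $n\ge C_0$, take the largest $h\ge2$ for which $m_2\cdots m_{h-1}\le n/C_0$. Put $m_h=\lfloor n/(C_0m_2\cdots m_{h-1})\rfloor$. This value is allowed, and $n/(2C_0)\le N_1\le n/C_0$. Adding isolated vertices with $x_v=w_v=0$ gives $\mathrm{gap}(n)\ge\ln n-O(1)$. Smaller values of $n$ are covered by increasing $C$. ◇

## 6 Uniform Solutions and the Hall Ratio

For Theorem 2 we use the same parameters at every height. Let $h$ be large, and take

$$m_r=h^{16},\qquad k_r=k=h^5,\qquad\theta_r=h^{-40},\qquad F\equiv h .$$

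Then $P_r=h^{21}$ and $R_r=h^{O(1)}$, so (3) holds. We take all the $Z_r$ equal, so that all the sets $V(u,a)$ have the same size $K=h^{O(1)}$. Let $x\equiv1/K$.

**Lemma 6** *Every vertex set $H$ satisfies $x(H)\le(1+6/h)\,\alpha(H)$.*

**Proof** Call $H\cap V(u,a)$ *dense* if its density is at least $h^{-2}$, and *thin* if it is neither dense nor dust.

Fix a height. Vertices owned by nodes of this height with different parents are not adjacent. So at most $h^{16}\alpha(H)$ nodes of this height own a vertex of $H$, and their dust has mass at most $\alpha(H)/h^3$.

The thin sets at a node $u$ have mass at most $\bar a_u/h^2$. Activating just the nodes of this height with $\bar a_u>0$, with $a_u=b_u=\bar a_u$ and $A_u=H\cap V(u,\bar a_u)$, gives a plan. Hence $\sum\bar a_u\le\alpha(H)$ by Lemma 4. Over all heights, the dust and the thin sets have mass at most $2\alpha(H)/h$.

For the dense sets we build a plan from the leaves up. Suppose $u$ has a dense level, and let $a$ be the largest one. The dense sets at $u$ have mass at most $a-k$. Let $S_u$ be the set of grandchildren whose subtrees contain an active node. We activate $u$ exactly when

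$$a>i_uk\qquad\text{and}\qquad a\ge4h^3|S_u|.$$

In this case we take $a_u=a$ and $b_u=a-i_uk$. The set $A_u$ consists of the vertices of $H\cap V(u,a)$ that block no member of $S_u$. By Lemma 2(b), its density is at least $h^{-2}-h|S_u|/a-h^{-21}\ge\theta_r$. So we obtain a plan.

Put $b_u=0$ for inactive nodes. In every case, the dense sets at $u$ have mass at most

$$b_u+k\big(i_u-\mathbf 1[u\text{ active}]\big)+4h^3|S_u| .$$

Let $W=\sum b_u$. The middle terms have sum at most 0. Any subtree containing an active node contains a lowest one, for which $b_v=a_v>k$. Hence $\sum|S_u|\le W/k$ at each height. The dense sets therefore have total mass at most $W+4h^4W/k=(1+4/h)W$, and $W\le\alpha(H)$ by Lemma 4. ◇

**Proof of the lower bound in Theorem 2** Lemma 6 gives $\rho(G)\le(1+6/h)K$. By Lemma 3 and (5),

$$\frac{\chi_f(G)}K\ge w\cdot x=(1-e^{-h/2})\sum_{r=2}^h\frac{\Pi_{r-1}}{\Pi_h}\sum_{a\in L_r}\frac1a .$$

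Each inner sum is $16\ln h-O(1/h)$, and $\Pi_{r-1}/\Pi_h\ge1-h/k$. Therefore

$$\chi_f(G)/\rho(G)\ge16h\ln h-O(\ln h).$$

The graph has at most $h^{16h+C_1}$ vertices, for an absolute constant $C_1$. Given a large $n$, take the largest $h$ with $h^{16h+C_1}\le n$. Then $\ln n=16h\ln h+O(\ln h)$ and $\ln h\le\ln\ln n$. Adding isolated vertices changes neither $\chi_f$ nor $\rho$, so $g(n)\ge\ln n-O(\ln\ln n)$. The remaining values $n\ge3$ are covered by increasing $C$. ◇
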